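# Marginal-Cost Road Pricing Can Make Nearly Linear Trip Timing Intractable

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper establishes limits on average strategy fictitious play (ASFP) and marginal-cost pricing in the trip timing game of Xiao et al. In that game, speed is linear in the number of vehicles, and each driver penalizes earliness and lateness equally. Fix any small $\varepsilon>0$. Let speed deviate from linearity by at most $\varepsilon$ times the effect of one vehicle, and let each driver's two penalty rates differ by a factor of at most $1+\varepsilon$. We prove that computing an exact pure Nash equilibrium of the priced game is then PLS-complete. We also construct such games, with an initial profile, in which pricing raises the convergence time of ASFP from logarithmic to exponential in the number of time slots. The lower bound holds for every averaging weight and every inertia, with utilities interpolated linearly between integer loads. In contrast, an equilibrium can be computed in polynomial time if the price, the nonlinearity, or the asymmetry is removed.

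## I. INTRODUCTION

A congestion charge is usually judged by the equilibria it creates. This presumes that drivers can reach an equilibrium, and a charge may also change how difficult that is.

Xiao et al. [1] study both issues in a game where drivers choose departure slots. Their learning rule, ASFP, lets each driver respond to a broadcast running average of the loads. For a linear speed function and under an assumption that excludes ties, they prove that ASFP with inertia converges almost surely to a pure Nash equilibrium. They also show that the marginal-cost price makes social welfare a potential function, and they propose relaxing linearity as future work. We ask how far this combination of learning and pricing can be extended if convergence is to take polynomial time.

The paper makes three contributions. First, we show that the priced game becomes PLS-complete under arbitrarily small perturbations of the linear speed function and of the symmetric schedule penalties (Theorem 4.1). Hence no efficiently computable learning rule always finds an exact equilibrium in expected polynomial time, unless every problem in PLS has a randomized polynomial-time algorithm. The proof also gives PLS-completeness for singleton congestion games with player-specific constants and non-monotone costs, even with two resources per player.

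Second, we give an unconditional lower bound for ASFP in the same class of games (Theorem 4.2). With $O(K)$ slots, polynomially many drivers and a suitable initial profile, ASFP needs at least $9(3^K-1)$ stages under the price. Without the price, it needs $O(\log K)$ expected stages from the same profile, provided the switching probabilities are bounded away from zero.

Third, we show that the hardness result needs both perturbations. For symmetric penalties and an arbitrary speed function, we compute a socially optimal equilibrium in polynomial time (Theorem 5.1). Linear speed with arbitrary penalties is covered by a standard flow computation.

The lower bounds are worst-case statements about exact equilibria. They use tailored speed functions and very small utility differences.

Section II fixes notation and reviews earlier work, and Section III describes the game. Section IV proves the lower bounds, Section V treats the tractable cases, and Section VI concludes.

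## II. NOTATIONS AND RELATED WORK

We write $I\{\cdot\}$ for the indicator function. An *equilibrium* always means an exact pure strategy Nash equilibrium. In a potential game [2], the equilibria are the local maxima of the potential under unilateral moves.

The class PLS [3] consists of local search problems in which an initial solution, feasibility, the objective value, and an improving neighbor (if there is one) can all be computed in polynomial time. A problem in PLS is *PLS-complete* if every PLS instance can be transformed into one of its instances in polynomial time, so that any local optimum of the latter can be decoded in polynomial time into a local optimum of the former.

Computing an equilibrium of a general congestion game is PLS-complete [4]. Singleton games, where each player uses one resource, have two well-known tractable cases:

- If all players share the same resource costs, improvement paths have polynomial length, even for non-monotone costs [5].
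- If costs are player-specific but nondecreasing in the load, an equilibrium can be found in polynomial time [6].

Trip timing is a singleton game with player-specific additive constants [7], and pricing can make its costs non-monotone. To our knowledge, PLS-hardness has not previously been shown for this combination. The closest result we know is that local search for constraint assignment is PLS-complete when each variable occurs in only two constraints [8]. Those constraints can distinguish their variables, whereas a time slot can only count its users.

ASFP is derived from joint strategy fictitious play with inertia [9]. Exponential and doubly exponential lower bounds for classical fictitious play in potential games appear in [10] and [11]. They use general payoff tables and do not apply to trip timing. Marginal-cost tolls are known to worsen the price of anarchy in atomic affine congestion games [12]. Our concern is their effect on the time needed to reach any equilibrium.

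Several ideas below are borrowed. Our reduction uses gates of decreasing weight and locks a verified computation, as in [13]. Its lexicographic use of witnesses is in the spirit of [14]. Our exponential example adapts the threefold recursion of Michel and Scott [15] for local Max-Cut. What is new is the realization of these mechanisms by anonymous counts, and then by a single nearly linear speed function. The dynamic program of Section V uses a decomposition familiar from capacitated stabbing [16]. A related algorithm for fair cost sharing on a line is given in [17].

## III. TRIP TIMING SETUP

There are $N$ drivers and $M$ slots, labeled by consecutive integers. Driver $i$ chooses a slot $x_i$, and $n_r(x)$ is the number of drivers in slot $r$. The schedule utility of driver $i$ has the early/late form of Vickrey [18],

$$V_{1i}(r)=-\max\{\beta_i(T_i-r),\ \gamma_i(r-T_i)\},\qquad \beta_i,\gamma_i>0. \tag{1}$$

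All slots share a speed function $V_2$, given as a table on $\{1,\dots,N\}$. All data are rational. In the *unpriced game*, driver $i$ receives $V_{1i}(x_i)+V_2(n_{x_i}(x))$. The welfare is

$$\Phi(x)=\sum_{i=1}^N\big[V_{1i}(x_i)+V_2(n_{x_i}(x))\big]. \tag{2}$$

In the *priced game*, a driver in a slot of load $k\ge2$ pays the loss imposed on the others, namely $(k-1)(V_2(k-1)-V_2(k))$ in units of utility. The utility becomes $V_{1i}(x_i)+G(n_{x_i}(x))$, where

$$G(1)=V_2(1),\qquad G(k)=kV_2(k)-(k-1)V_2(k-1). \tag{3}$$

A unilateral move changes this utility and $\Phi$ by the same amount, so $\Phi$ is a potential.

After scaling utilities, the model of [1] is the case $V_2(k)=b-k$ and $\beta_i=\gamma_i$. The charge is then $k-1$, which is the price proposed there.

*Definition 3.1:* Let $\varepsilon\in(0,1/2)$ be rational. A trip timing game is *$\varepsilon$-standard* if, for some $b$ and all $k$ and $i$,

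$$|V_2(k)-(b-k)|\le\varepsilon,\qquad \max\{\beta_i/\gamma_i,\ \gamma_i/\beta_i\}\le1+\varepsilon. \tag{4}$$

In such a game $V_2$ is strictly decreasing, so the charge is nonnegative.

ASFP with weight $\lambda\in(0,1]$ runs as follows. Let $n_r^{-i}(x)$ count the drivers other than $i$ in slot $r$, and set

$$\bar n_r^{-i}(1)=n_r^{-i}(x(0)),\qquad \bar n_r^{-i}(t+1)=(1-\lambda)\bar n_r^{-i}(t)+\lambda n_r^{-i}(x(t)). \tag{5}$$

At stage $t\ge1$, driver $i$ predicts the utility $V_{1i}(r)+G(\bar n_r^{-i}(t)+1)$ for slot $r$. In the unpriced game, $V_2$ replaces $G$. Both functions are interpolated linearly between integers, which agrees with [1] in the linear case. A driver whose previous slot maximizes the prediction keeps it. Any other driver moves to a maximizer with probability $\xi_i(t)$ and otherwise stays.

## IV. LOWER BOUNDS UNDER ROAD PRICING

We first embed a class of games on graphs into priced $\varepsilon$-standard games. We then prove both lower bounds through that class.

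### A. Embedding of Degree Games

*Definition 4.1:* A *degree game* is played by the edges of a bipartite multigraph without isolated vertices. Each edge is either on or off. A vertex $v$ exerts on each incident edge $e$ the *force* $g_v(k)+\theta_{v,e}$. Here $k$ is the number of other edges at $v$ that are on, $g_v$ is an arbitrary function, and $\theta_{v,e}$ is a constant. The *field* $h_e$ is the sum of the two forces on $e$. A state is an equilibrium if $h_e\ge0$ for all on edges and $h_e\le0$ for all off edges.

In the embedding, each edge becomes an *edge driver* with an on-slot and an off-slot. Every other driver is *captive* and has a home slot. A profile is *admissible* if all captives are at home and every edge driver uses one of its two slots. Admissible profiles thus correspond to states of the degree game.

**Proposition 4.1:** Fix $\varepsilon$. From a degree game with $m$ edges one can construct, in polynomial time, an $\varepsilon$-standard game with $M=2m+1$ and $N=O(m^5/\varepsilon)$. After a common positive scaling of the fields, the following hold.

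(a) Every equilibrium of the priced game is admissible. At an admissible profile, the priced utility of driver $e$ in its on-slot minus that in its off-slot equals $h_e$.

(b) Priced ASFP started at an admissible profile remains admissible. If every $g_v$ is affine, the predicted utility difference of driver $e$ is the running average of $h_e$ formed as in (5).

(c) The unpriced game has a unique equilibrium. If all $\xi_i(t)\ge\delta>0$, unpriced ASFP reaches it from any admissible profile in at most $1+(1+\ln m)/\delta$ expected stages.

*Proof:* Let $\theta_e$ be the sum of the two constants of edge $e$. Scale all forces so that $|g_v|\le1/8$ and $|\theta_e|\le1/8$.

Use the slots $-m,\dots,m$. Place the left vertices at distinct negative slots and the right vertices at distinct positive slots. If vertex $v$ is at slot $r$, define for $0\le j<\deg v$

$$f_r(j)=\begin{cases}g_v(j),&r>0,\\ -g_v(\deg v-1-j),&r<0.\end{cases}$$

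Set all remaining values $f_r(j)$, $0\le j<m$, to zero.

*Speed function.* Put

$$A=\lceil15m^3/\varepsilon\rceil,\qquad L=2Am,\qquad L_r=L-A|r|+mI\{r>0\}.$$

Slot $r$ is home to $L_r$ captives, so $N=m+\sum_rL_r=O(m^5/\varepsilon)$. Take $b=N+1$. Since $A\ge2m$, the windows $\{L_r+1,\dots,L_r+m\}$ are disjoint. On them define

$$G(L_r+1+j)=b-2L+2A|r|-r^2+f_r(j),\qquad 0\le j<m. \tag{6}$$

Elsewhere let $G(k)=b-2k+1$. Set $V_2(k)=\frac1k\sum_{l\le k}G(l)$, so that (3) holds.

The difference $\eta(k)=G(k)-(b-2k+1)$ vanishes outside the windows. At $k=L_r+1+j$ it equals

$$-r^2+2mI\{r>0\}+2j+1+f_r(j),$$

which has absolute value at most $5m^2$. The windows contain at most $3m^2$ points, all larger than $Am$. Therefore

$$|V_2(k)-(b-k)|=\frac1k\Big|\sum_{l\le k}\eta(l)\Big|\le\frac{15m^4}{Am}\le\varepsilon.$$

*Drivers.* A captive with home $r$ has $T_i=r$, and its rates $\beta_i=\gamma_i$ exceed both $\max G-\min G$ and $\max V_2-\min V_2$. Home is then strictly best for all actual or predicted loads, with or without the price.

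An edge $e$ whose endpoints are at $-p$ and $q$ has off-slot $-p$, on-slot $q$, and parameters

$$\beta_e=2(A-p),\qquad\gamma_e=2(A-q),\qquad T_e=\frac{p^2-q^2+\theta_e}{\beta_e+\gamma_e}.$$

The ratio of the two rates is at most $A/(A-m)\le1+\varepsilon$, so (4) holds. Up to an additive constant, the penalty $-V_{1e}(r)$ equals

$$\max\{-\beta_er+p^2+\theta_e,\ \gamma_er+q^2\}. \tag{7}$$

The two lines in (7) cross at $T_e$, and $|T_e|<1$.

*Priced game.* Suppose the captives are at home. Let $j\in[0,m-1]$ be the actual or predicted number of other edge drivers in slot $r$. By (6) and (7), the utility of $e$ in that slot is, up to a constant independent of $r$,

$$\begin{cases}-(r-q)^2+f_r(j),&r>0,\\ -(|r|-p)^2-\theta_e+f_r(j),&r<0,\\ -\max\{p^2+\theta_e,\ q^2\},&r=0.\end{cases} \tag{8}$$

This is at least $-1/4$ at $r\in\{-p,q\}$ and at most $-3/4$ elsewhere. Both admissibility claims follow.

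At an admissible profile, the edge drivers present at a right vertex are its on edges, and those present at a left vertex are its off edges. Hence the difference of (8) between $q$ and $-p$ is $h_e$, which proves (a).

Along an admissible history, the predicted $j$ at an endpoint $v$ of $e$ lies in $[0,\deg v-1]$. If $g_v$ is affine, so is the interpolated $f_r$ on this interval, and it commutes with averaging. This proves (b).

*Unpriced game.* Suppose again that the captives are at home. Moving an edge driver from $0$ to $r\ne0$ raises the actual or predicted speed by at most $A|r|+m$. By (7), it raises the penalty by at least $2(A-m)|r|-m^2-1$. Since $A\ge30m^3$, slot $0$ is strictly best, so the equilibrium is unique.

Under ASFP, the probability that some edge driver is outside slot $0$ at stage $t$ is at most $\min\{1,me^{-\delta t}\}$. Summing over $t\ge0$ proves (c). □

### B. Complexity of Pure Strategy Nash Equilibria

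**Proposition 4.2:** Computing an equilibrium of a degree game is PLS-hard.

*Proof:* Take any PLS instance, normalized so that a nonnegative integer objective is maximized. Encode a solution by a string $z\in\{0,1\}^d$ consisting of its objective value in binary, followed by the solution itself. We obtain a feasible string $z^0$ and polynomial-size circuits $F$ and $S$. The circuit $F$ tests feasibility, including correctness of the stated value. For feasible $z$, the string $S(z)$ equals $z$ if $z$ is locally optimal. Otherwise $S(z)$ is feasible and lexicographically larger than $z$.

*Items.* For each input bit $i$ of $F$, form a group of two *items*, $(i,0)$ and $(i,1)$. For each gate of $F$, form a group whose items are the rows of its truth table. For the output gate, keep only the accepting rows. Let $s$ be the number of groups.

Two items *conflict* if they give different values to some wire. In particular, any two items of one group conflict. Let $\Gamma(z)$ be the set of items consistent with the evaluation of $F$ on $z$. The conflict-free sets of at least $s$ items are exactly the sets $\Gamma(z)$ with $z$ feasible.

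*Vertex types.* We use five types of vertices, each with a positive weight $\omega$. As before, $k$ counts the other on edges at the vertex. The first three types are right vertices.

- A *threshold vertex* with threshold $\tau$ has inputs and one output. It exerts $\omega I\{k\ge\tau\}$ on each input and $\omega I\{k\ge\tau\}-\omega/2$ on the output.
- A *negation vertex* has one input and one output. It exerts $-\omega k$ on the input and $-\omega k+\omega/2$ on the output.
- A *conflict vertex* has two edges and exerts $-\omega k$ on each.

The other two types are left vertices.

- A *copy vertex* has an input $e_0$ and outputs $e_1,\dots,e_q$. It exerts $\omega(k-l+\frac12)$ on $e_l$.
- An *item vertex* has edges $e_0,\dots,e_{q+2}$. We call $e_0$ and $e_{q+1}$ its *controls*, $e_1,\dots,e_q$ its *ports*, and $e_{q+2}$ its *vote*. It exerts on $e_l$ the force

$$k-l+\tfrac12+\omega\big(I\{k>q\}-I\{l>q\}\big). \tag{9}$$

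A *gate* is a threshold or negation vertex whose output is the input of a copy vertex. The outputs of that copy vertex carry the gate's *signal*, with one edge for each use. At each left vertex, $q$ is the number of edges that the construction requires.

*Construction.* For each $j=1,\dots,d$, build a *block* with one item vertex for every item except $(j,0)$. Connect the blocks as follows.

1. The votes of block $j$ are the inputs of a gate with threshold $s$, called its voting gate. Its signal is $y_j$.
2. For each conflicting pair of items in block $j$, a conflict vertex joins a port of one to a port of the other.
3. For each $i<j$, a conflict vertex of block $j$ joins a copy of $y_i$ to a port of item $(i,0)$ of block $j$.
4. For each $i$, a gate with threshold $1$ takes as inputs the signal $\neg y_j$, supplied by a negation gate, and a port of item $(i,1)$ of block $j$. Its signal is $p_{ji}$. If this threshold vertex has weight $\omega$, add the constant $-\omega$ to its force on the port.
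5. A circuit of gates reads the signals $y_j$ and $p_{ji}$. It sets $\hat z=(p_{J1},\dots,p_{Jd})$, where $J$ is the largest index with $y_J=1$, and sets $\hat z=z^0$ if there is no such index. For each item $a$ of block $j$, it outputs
$$c_{ja}=I\{y_j=0\text{ and }a\in\Gamma(S(\hat z))\}.$$
6. Each control of item $a$ in block $j$ is the output of its own threshold vertex, which has threshold $1$ and the single input $c_{ja}$.

The graph is bipartite and has polynomial size. Let $D$ be its number of edges.

Assign decreasing weights in the following order. For $j=1,\dots,d$ in turn, list a common weight $B_j$ for the conflict vertices of block $j$, a common weight $W_j$ for its item vertices, and the two weights of its voting gate. Then list the remaining gates in topological order. Within every gate, the copy vertex comes second. Finally, give the vertices in step 6 the weight $10D$. Let each weight be $10D$ times the next. All weights have polynomially many bits.

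Fix an equilibrium. For an edge of an item vertex, call the force from its other endpoint its *outside force*.

*Claim 1: Every gate computes its Boolean function.* The output of a threshold or negation vertex in a gate receives $\pm\omega/2$ from that vertex, with the sign of the correct value. The following copy vertex exerts at most $\omega/10$ in absolute value, so the output is correct.

Now consider a copy vertex of weight $\omega$. Each of its outputs ends at a lighter vertex, which exerts at most $\omega/10$ in absolute value. If $e_0$ is on, the first off output $e_l$ would see $k\ge l$ and have a positive field. If $e_0$ is off, the last on output $e_l$ would see $k\le l-1$ and have a negative field. Hence all outputs equal $e_0$.

Consequently, the outside force on a control is $+5D$ if $c_{ja}=1$ and $-5D$ otherwise. The outside force on a port is never positive, and for a port in step 4 it is zero when $y_j=0$.

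*Claim 2: If $c_{ja}=0$, then $e_{q+1}$ is off. If the vote is also off, every edge of the item is off.* The force (9) on $e_{q+1}$ is at most $D$, so this edge is off. If the vote is off too, then $e_0$ sees $k\le q$ and is off for the same reason. The last on port $e_l$, if there were one, would then see $k\le l-1$ and have field at most $-1/2$.

*Claim 3: If $y_j=1$, the string $z=(p_{j1},\dots,p_{jd})$ is feasible, and $z_i\ge y_i$ for all $i\le j$.* Here every $c_{ja}$ is zero, so every edge $e_{q+1}$ in the block is off. A vote that sees $k\le q$ receives less than $-W_j$ from (9) and less than $W_j$ from outside. Thus an item whose vote is on has all of $e_0,\dots,e_q$ on. By Claim 2, every other item has all its edges off.

No conflict vertex of the block has both edges on, because a port there would have field at most $D+W_j-B_j<0$. At least $s$ votes are on, so the voting items form $\Gamma(z')$ for a feasible $z'$. Step 4 gives $z=z'$. Step 3 gives $z_i\ge y_i$ for $i<j$, and $z_j=1$ because item $(j,0)$ is absent.

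By Claim 3, $\hat z$ is feasible and $\hat z\ge y$ coordinatewise. Both facts also hold when $y=0$. Put $z^+=S(\hat z)$, which is feasible.

*Claim 4: There is no $j$ such that $y_j=0$, $z^+_j=1$, and $z^+_i=y_i$ for all $i<j$.* Suppose there is. Fewer than $s$ edges at the voting threshold vertex are on, so every vote in block $j$ has outside force zero.

For $a\notin\Gamma(z^+)$ we have $c_{ja}=0$. The vote of $a$ then sees $k\le q+1$ and has field at most $-1/2$. By Claim 2, all edges of $a$ are off.

All $s$ items of $\Gamma(z^+)$ are present in block $j$, since $z_j^+=1$. Their ports have outside force zero. Indeed, the items that conflict with them are off, and $(i,0)\in\Gamma(z^+)$ with $i<j$ implies $y_i=0$. Their controls have positive outside force. If such an item had an off edge, its first off edge $e_l$ would see $k\ge l$ and have field at least $1/2$ by (9). So all $s$ votes are on, which contradicts $y_j=0$.

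Finally, suppose $z^+\ne\hat z$. Then $z^+$ is lexicographically larger than $\hat z$, and hence larger than $y$. The first index at which $z^+$ and $y$ differ contradicts Claim 4. Thus every equilibrium yields a locally optimal solution $\hat z$. □

**Theorem 4.1:** For every fixed rational $\varepsilon\in(0,1/2)$, computing an equilibrium of a priced $\varepsilon$-standard trip timing game is PLS-complete.

*Proof:* The potential (2) gives membership in PLS. Hardness follows from Propositions 4.1(a) and 4.2. □

*Remark 4.1:* The equilibria in Theorem 4.1 are exactly the local maxima of welfare. The hardness therefore applies to every pricing scheme, even a personalized one, under which a move is profitable exactly when it raises welfare.

*Remark 4.2:* Viewing each edge as a player who chooses one of its endpoints, with the resource utilities $f_r$ of Proposition 4.1, turns a degree game into a singleton congestion game with player-specific constants. Proposition 4.2 thus shows that these games are PLS-complete with two resources per player, when costs may be non-monotone.

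### C. Convergence Time of ASFP

Write $\sigma_e=+1$ if edge $e$ is on and $\sigma_e=-1$ if it is off. Call $e$ *content* if $\sigma_eh_e>0$ and *discontent* if $\sigma_eh_e<0$. To control the effect of averaging, we need an example in which every $g_v$ is affine.

**Proposition 4.3:** For every $K\ge1$, there is a degree game with $18K$ edges and affine functions $g_v$ that has a sequence of $9(3^K-1)$ single-edge flips with the following property. Before each flip, the edge to be flipped is discontent and all other edges are content. After the last flip, all edges are content.

*Proof:* A vertex with *coupling* $J$ exerts on $e$ the force

$$J\Big(o_e+\sum_{e'\ne e}\sigma_{e'}\Big),$$

where the sum is over its other edges and the offset $o_e$ is zero unless specified. This force is affine in the number of other on edges.

*Construction.* There are levels $1,\dots,K$, each with three *units*. A unit is a left vertex with six edges $e^0,\dots,e^5$, whose offsets are $0,4,3,0,-3,-4$. List the units from level $K$ down to level $1$, in the order $1,2,3$ within each level. Give them the couplings $100^{3K},100^{3K-1},\dots,100$. There are three kinds of right vertices.

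- For $i=1,2$, a *link* joins $e^1$ and $e^5$ of unit $i$ to $e^0$ of unit $i+1$ of the same level. Its coupling is $-6$ times that of unit $i+1$.
- For $\ell\ge2$, a *call* joins the three edges $e^3$ of level $\ell$ to $e^0$ of unit 1 of level $\ell-1$. Its coupling is $6$ times that of the latter unit.
- For $\ell\ge2$, a *return* joins the six edges $e^2,e^4$ of level $\ell$ to $e^1$ and $e^5$ of unit 3 of level $\ell-1$. Its coupling is $1$. Its offset is $+2$ on each $e^2$ and $-2$ on each $e^4$.

Every remaining edge ends at its own leaf, which exerts a constant force. At level 1 this constant is $-1$ on each $e^2$ and $+1$ on each $e^4$. It is $6\cdot100^{3K}$ on $e^0$ of unit 1 of level $K$. All other leaves exert zero.

Consider a unit with coupling $J$. The force from the right endpoint of each of $e^1,\dots,e^5$ is smaller than $J$ in absolute value, since links and calls contribute at most $18J/100$ and returns at most $9$. The unit's own force on $e^0$ is at most $5J$ in absolute value.

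*The sequence.* A unit is *at rest with sign $\sigma$* if all six edges have state $\sigma$. A level is at rest with sign $\sigma$ if its units are at rest with signs $\sigma,-\sigma,\sigma$. Initially, every level is at rest with sign $-1$.

A *run* of a unit reverses its sign by flipping edges in the order

$$\begin{aligned}&e^0,e^1,e^2,e^3,\ast,e^4,e^5&&\text{(upward, from }-1\text{ to }+1),\\ &e^0,e^5,e^4,e^3,\ast,e^2,e^1&&\text{(downward, from }+1\text{ to }-1).\end{aligned}$$

Here $\ast$ is a run of the level below, and is empty at level 1. A run of a level consists of runs of its units $1,2,3$ in order. Our sequence is one run of level $K$. The length $R_\ell$ of a run of level $\ell$ satisfies $R_\ell=18+3R_{\ell-1}$ with $R_0=0$, so $R_K=9(3^K-1)$.

While a unit runs, the other two units of its level are at rest with opposite signs. The three states $\sigma_{e^3}$ of the level therefore sum to that of the running unit. This sum initially equals the sign of the level below, and each reversal of the sum is followed at once by a run of that level. Hence, in an upward run, $\ast$ takes the level below from sign $-1$ to sign $+1$.

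*The edges $e^1,\dots,e^5$.* Negating all states while exchanging $e^1\leftrightarrow e^5$ and $e^2\leftrightarrow e^4$ in every unit negates the corresponding fields of these edges. It therefore suffices to check units at rest and upward runs. The table gives the unit's own force divided by $J$.

| State of $e^0,\dots,e^5$ | $e^1$ | $e^2$ | $e^3$ | $e^4$ | $e^5$ |
|---|---|---|---|---|---|
| − − − − − − | −1 | −2 | −5 | −8 | −9 |
| + − − − − − | **1** | 0 | −3 | −6 | −7 |
| + + − − − − | 1 | **2** | −1 | −4 | −5 |
| + + + − − − | 3 | 2 | **1** | −2 | −3 |
| + + + + − − | 5 | 4 | 1 | 0 | −1 |
| + + + + + − | 7 | 6 | 3 | 0 | **1** |
| + + + + + + | 9 | 8 | 5 | 2 | 1 |

Each nonzero entry determines the sign of the field. Among these entries, only the bold ones disagree with the state, and each of them belongs to the next flip.

At levels above 1, the three zero entries are decided by the return. Let $\rho$ be the sum of the states of $e^1$ and $e^5$ in unit 3 of the level below. The contributions of the two resting units to the return cancel.

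- In the second row, $\rho=-2$. The field on $e^2$ is $\rho-1+2=-1$, so $e^2$ is content.
- In the fifth and sixth rows, the field on $e^4$ is $\rho+1-2=\rho-1$. It is negative until the last flip of $\ast$ makes $\rho=2$, and it is positive afterwards. So $e^4$ is discontent exactly at its turn.

At level 1, the leaf constants give the same conclusions.

*The edges $e^0$.* For unit 1 of level $K$, the field on $e^0$ is always positive, and this edge flips first. For unit 1 of a lower level, the call exerts $\pm6J$ and decides the sign of the field. This sign changes exactly when an edge $e^3$ of the level above flips, and $e^0$ is then the next flip.

For units 2 and 3, consider the edges $e^1,e^5$ of the preceding unit. When they agree, the link exerts a force of magnitude $12J$ and of the opposite sign, which decides the sign of the field. When they disagree, the link exerts zero. In that case the preceding unit is running, so the present unit is at rest and its own force keeps $e^0$ content. Thus $e^0$ becomes discontent exactly when the preceding unit completes its run, which is its turn. □

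**Theorem 4.2:** For every rational $\varepsilon\in(0,1/2)$ and every $K\ge1$, there are an $\varepsilon$-standard game with $M=36K+1$ slots and $N=O(K^5/\varepsilon)$ drivers, and an initial profile, such that the following hold for every $\lambda\in(0,1]$.

(a) With the price, no realization of ASFP reaches an equilibrium before stage $9(3^K-1)$, whatever the probabilities $\xi_i(t)\in[0,1]$.

(b) Without the price, and with all $\xi_i(t)\ge\delta>0$, ASFP reaches the unique equilibrium in at most $1+(1+\ln(18K))/\delta$ expected stages.

*Proof:* Embed the game of Proposition 4.3 by Proposition 4.1, and start at the beginning of its flip sequence. Part (b) is Proposition 4.1(c).

For (a), Proposition 4.1(b) shows that play remains admissible and that the predicted utility differences satisfy

$$\bar h_e(1)=h_e(x(0)),\qquad\bar h_e(t+1)=(1-\lambda)\bar h_e(t)+\lambda h_e(x(t)). \tag{10}$$

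We show by induction on $t\ge1$ that $x(t-1)$ lies on the sequence, and that every edge content at $x(t-1)$ satisfies

$$\sigma_e(t-1)\,\bar h_e(t)>0. \tag{11}$$

This is immediate for $t=1$. If it holds at $t$, only the discontent edge can move at stage $t$. So $x(t)$ is either $x(t-1)$ or its successor on the sequence.

Let $e$ be content at $x(t)$. If $e$ was content at $x(t-1)$, then (11) gives $\sigma_e(t)\bar h_e(t)>0$. Otherwise $e$ has just moved to a slot with strictly higher predicted utility, and the same inequality holds. Since also $\sigma_e(t)h_e(x(t))>0$, equation (10) gives (11) at $t+1$.

Thus ASFP advances by at most one flip per stage, and only the last profile of the sequence is an equilibrium. □

*Remark 4.3:* The example does not rely on ties. All the utility comparisons used are strict, so the conclusions survive a sufficiently small generic perturbation of the parameters $\beta_i,\gamma_i,T_i$. The perturbed game satisfies the no-tie assumption of [1].

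## V. TRACTABLE CASES

Theorem 4.1 involves the price, a nonlinear speed function, and asymmetric penalties. We now remove each in turn.

### A. No Price or Linear Speed

The following fact is standard; compare [4], [6].

**Proposition 5.1:** An equilibrium can be computed in polynomial time for unpriced games with nonincreasing $V_2$, and for priced games with $V_2(k)=b-k$.

*Proof:* Let $H=V_2$ in the first case and $H(k)=G(k)=b-2k+1$ in the second. The game has the potential $\sum_iV_{1i}(x_i)+\sum_r\sum_{k\le n_r(x)}H(k)$. Assign the drivers to distinct pairs $(r,k)$, where giving $(r,k)$ to driver $i$ has weight $V_{1i}(r)+H(k)$. Since $H$ is nonincreasing, an assignment of maximum weight maximizes the potential. □

*Remark 5.1:* In an $\varepsilon$-standard game, the road manager could ignore the nonlinearity and charge $k-1$. The argument above then applies with $H(k)=V_2(k)-(k-1)$. The resulting potential is within $2\varepsilon N$ of $\Phi$, so its maximizer is an equilibrium whose welfare is within $4\varepsilon N$ of the optimum. The exact marginal-cost charge lies between $(1-2\varepsilon)(k-1)$ and $(1+2\varepsilon)(k-1)$. This small correction to the price is therefore enough to turn a polynomial-time problem into a PLS-complete one.

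### B. Symmetric Penalties

**Theorem 5.1:** Suppose $\beta_i=\gamma_i$ for every driver, where the common value may depend on $i$. For an arbitrary $V_2$, a profile of maximum welfare can be computed with $O(M^3N^5)$ arithmetic operations. This profile is an equilibrium of the priced game.

*Proof:* Label the slots $1,\dots,M$ and order the drivers so that $\beta_1\le\dots\le\beta_N$. We may assume $T_i\in[1,M]$, since moving $T_i$ to the nearest point of this interval changes its penalty by a constant. With $Q(k)=-kV_2(k)$ and $Q(0)=0$, we must minimize

$$\sum_i\beta_i|x_i-T_i|+\sum_rQ(n_r(x)).$$

Add auxiliary slots $0$ and $M+1$. For slots $r<s$, let

$$\mathcal D(r,s,i)=\{j\ge i:\ r<T_j\le s\}.$$

Let $C(r,s,i,p,q)$ be the least cost of assigning these drivers to slots in $[r,s]$, with exactly $p$ of them at $r$ and $q$ at $s$. The cost includes their penalties and the terms $Q$ of the slots strictly between $r$ and $s$. Infeasible entries are $+\infty$. The desired value is $C(0,M+1,1,0,0)$.

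If $\mathcal D(r,s,i)$ is empty, the entry is $0$ for $p=q=0$ and $+\infty$ otherwise. If the set is nonempty but does not contain $i$, the entry equals $C(r,s,i+1,p,q)$. In the remaining case, we claim that it is the minimum of

$$\begin{aligned}&\beta_i|r-T_i|+C(r,s,i+1,p-1,q),\\ &\beta_i|s-T_i|+C(r,s,i+1,p,q-1),\\ &\beta_i|u-T_i|+Q(k+l+1)+C(r,u,i+1,p,k)+C(u,s,i+1,l,q),\end{aligned} \tag{12}$$

where the last line ranges over $r<u<s$ and $k,l\ge0$ with $k+l<N$.

Every finite term in (12) is the cost of a feasible assignment. Conversely, among the optimal assignments choose one that lexicographically minimizes the distances $|x_j-T_j|$, listed in decreasing order of $j$. If driver $i$ uses $r$ or $s$, one of the first two lines applies. Otherwise let $u=x_i$.

Suppose some $j>i$ in $\mathcal D(r,s,i)$ has $T_j\le u<x_j$ or $x_j<u<T_j$. Exchange the slots of $i$ and $j$. The loads are unchanged. The distance of $j$ falls by $|x_j-u|$, and that of $i$ rises by at most this amount. Since $\beta_j\ge\beta_i$, the assignment remains optimal and becomes lexicographically smaller, a contradiction.

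Hence the remaining drivers with $T_j\le u$ use slots in $[r,u]$, and those with $T_j>u$ use slots in $[u,s]$. This is the last line of (12), and the claim follows.

There are $O(M^2N^3)$ entries, each a minimum of $O(MN^2)$ terms. Finally, a maximizer of the potential $\Phi$ is an equilibrium of the priced game. □

## VI. CONCLUSIONS

The trip timing model of [1] lies on a boundary of tractability. Under marginal-cost pricing, either its speed function or its schedule penalties may be generalized as in Section V, and an equilibrium remains computable in polynomial time. Arbitrarily small changes to both make the problem PLS-complete. They can also force ASFP, from a suitable initial profile, to take a number of stages exponential in the number of slots, whatever its averaging weight and inertia.

Two questions remain. Theorem 5.1 is a centralized algorithm, and we have not determined whether the lower bound of Theorem 4.2 can hold with exactly symmetric penalties. Our speed functions also depend on the instance, and it would be useful to know whether a fixed empirical speed–density law already gives hardness.
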